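\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\td}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\title{Parking with an Arbitrary Prior: A Sharp Uniqueness Criterion for the HJB Equation and Optimal Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parking problem in which free lots form a Poisson process whose intensity has to be learned during the search. For a gamma prior, Ankirchner, Bernburg and Thiel identified the value function as the unique bounded solution of an HJB equation. We allow every prior on $(0,\infty)$ and prove uniqueness among all solutions, bounded or not, provided the growth of the costs in the number of observed lots satisfies a Carleman condition. Bounded costs satisfy this condition, and it is sharp for every prior. For a class of costs that includes the distance to the target, we show that it is optimal to take the $k$-th free lot if it lies beyond a threshold $b_k$, non-decreasing in $k$. We express the value function as an explicit series in the thresholds and characterize these by a triangular system. Within this class, and for non-degenerate priors, no look-ahead rule of finite depth is optimal, unless it is optimal always to take the first free lot. For the distance cost and concentrated posteriors we find the leading term of the threshold error at every depth.
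\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 62L15; secondary: 60G55, 26E10.\\
{\itshape Keywords} & optimal stopping, parking problem, mixed Poisson process, quasi-analyticity, look-ahead rules.
\end{tabular}
\end{center}

\section*{Introduction}

A driver enters a one-way street at $S<0$ and wants to park near the point $0$. Free lots appear at the jump times of a Poisson process $N$, and each of them must be accepted or rejected on the spot. The intensity $\Lambda$ of $N$ is unknown and has a prior distribution $\mu$. If the $k$-th free lot is located at $t$, then taking it costs $c(t,k)\ge0$. The task is to
\begin{equation}\label{eq:problem}
\text{minimize }\ \E[c(\tau,N_\tau)]\ \text{ over all stopping times $\tau$ with values in the jump times of $N$.}
\end{equation}

The main result of \citet[Theorem~2]{ABT} treats a gamma prior and costs that are non-increasing in $k$, grow at most polynomially in $t$, and have a submartingale property after the target. It states that the value function is the unique bounded solution of an infinite system of ODEs, the HJB equation, and that one should stop as soon as the current cost does not exceed the continuation value. The system is solved there only numerically. The computations support the authors' conjecture that the One-Step-Look-Ahead (OSLA) rule is in general not optimal.

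We strengthen this theorem in three ways.

First, we allow an arbitrary prior, without moment assumptions, and replace the conditions on $c$ by a bound $K_k$ on the costs and boundary values that belong to the count $k$. If $(K_k)$ is log-convex and satisfies a Carleman condition, then the value function is the \emph{only} solution of the HJB equation. No bound or sign condition is imposed on the competing solutions. For each prior the Carleman condition is also necessary for uniqueness throughout the class of costs bounded by $(K_k)$ (Theorem~\ref{thm:main}).

Second, we solve the equation for costs that decrease on average before the target and satisfy the conditions \ref{P1}--\ref{P3} below. This covers the distance cost and the two-car cost of \citet{ABT} whenever $\E[1/\Lambda]<\infty$. The optimal rule is given by thresholds $b_1\le b_2\le\cdots$, and the value function is a series of Abel--Gontcharoff polynomials with these nodes. We have no elementary formula for the thresholds, but they are the unique non-decreasing solution of an explicit triangular system (Theorem~\ref{thm:explicit}).

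Third, for the same costs we prove the conjecture on the OSLA rule, for all non-degenerate priors and all look-ahead depths $j$ (Theorem~\ref{thm:never}). For the distance cost we also quantify the failure when the posterior is concentrated and its relative variance varies little (Theorem~\ref{thm:gap}). Under a gamma prior with shape $\alpha>1$, for example, the $k$-th threshold of the $j$-step rule is too small by an amount of exact order $k^{-j-2}$, with an explicit constant.

\textbf{Comparison with the literature.}
The parking problem goes back to \citet{MM}. For Poisson arrivals with known intensity see \citet{ST}. \citet{Tamaki} considers a discrete street with a beta prior on the vacancy probability. He derives monotonicity properties of the value function, describes the optimal rule, and notes that the OSLA rule is not optimal. His paper is the discrete predecessor of our threshold result. Cutoffs that depend on the number of arrivals are also familiar from selection problems, see e.g.\ \citet{Derbazi}. \citet{AT} study regret when the parking problem is repeated, which is a different question.

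Iterating a first-jump operator is a standard method for stopping piecewise deterministic processes, see \citet{Gugerli} and \citet{LS}. Our existence and verification arguments are of this kind. \citet{BC} use the same description of the posterior as we do, and obtain a viscosity characterization for a control problem with a compactly supported prior. The link between uniqueness for evolution equations and quasi-analyticity is classical, see \citet{Tack}. Our Lemma~\ref{lem:bang} adapts the proof of the Denjoy--Carleman theorem by \citet{Bang}, as presented by \citet{NSV}, who also give a one-sided version for smooth functions. Abel--Gontcharoff polynomials are known to describe the crossing of a given boundary by a counting process, see \citet{PL}. Here the boundary is part of the unknown.

\section{Model and main results}\label{sec:model}

Fix $S<0$ and a probability measure $\mu$ on $(0,\infty)$. We call $\mu$ \emph{non-degenerate} if it is not a point mass. Let $\Lambda$ have law $\mu$ and, given $\Lambda$, let $(N_t)_{t\ge S}$ be a Poisson process with intensity $\Lambda$ and $N_S=0$. Put
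\[
m_k(t):=\int x^ke^{-x(t-S)}\,\mu(\mathrm dx).
\]
A \emph{state} is a pair $(t,k)\in[S,\infty)\times\N_0$ with $m_k(t)<\infty$. This includes $(S,0)$ and all pairs with $t>S$. By Bayes' formula, the posterior of $\Lambda$ after observing $k$ free lots in $[S,t]$ is $x^ke^{-x(t-S)}\mu(\mathrm dx)/m_k(t)$. We write $P_{t,k}$ and $\E_{t,k}$ for the model started at $t$ with $N_t=k$ and this law of $\Lambda$. The $j$-th jump time after $t$ is denoted by $\tau_t^j$. For $t>S$, the posterior mean and relative variance are
\[
\lambda(t,k):=\frac{m_{k+1}(t)}{m_k(t)},\qquad
\eta(t,k):=\frac{m_{k+2}(t)m_k(t)}{m_{k+1}(t)^2}-1 .
\]
We have $\eta\ge0$, and $\eta>0$ if $\mu$ is non-degenerate.

\begin{lemm}\label{lem:basic}
For $t>S$ we have $m_k'=-m_{k+1}$, $m_k(t)\le k!\,(t-S)^{-k}$, and
\begin{equation}\label{eq:posterior}
\lambda(t,k+1)=\lambda(t,k)\bigl(1+\eta(t,k)\bigr),\qquad
\partial_t\lambda=-\eta\lambda^2,\qquad
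\frac{m_k(t)}{m_k(0)}=\exp\int_t^0\lambda(s,k)\td s .
\end{equation}
For every state $(t,k)$, the vector $(\tau_t^1,\dots,\tau_t^j)$ has under $P_{t,k}$ the density
\begin{equation}\label{eq:density}
m_{k+j}(s_j)/m_k(t),\qquad t<s_1<\dots<s_j .
\end{equation}
\end{lemm}

\begin{proof}
Differentiation under the integral gives $m_k'=-m_{k+1}$, and \eqref{eq:posterior} follows from this and the definitions. The bound on $m_k$ follows from $y^ke^{-y}\le k!$. Given $\Lambda=x$, the jump times have density $x^je^{-x(s_j-t)}$. Integrating against the posterior gives \eqref{eq:density}.
\end{proof}

Let $c:[S,\infty)\times\N_0\to[0,\infty)$ be measurable. Let $\cT_t$ be the set of stopping times of $(N_s)_{s\ge t}$ with values in $\{\tau_t^1,\tau_t^2,\dots\}$. We define the value function and its boundary values by
\[
v(t,k):=\inf_{\tau\in\cT_t}\E_{t,k}[c(\tau,N_\tau)],\qquad h(k):=v(0,k).
\]
The value of \eqref{eq:problem} is $v(S,0)$. In the notation of \citet{ABT}, $V(t,k,0)=v(t,k)$ and $V(t,k,1)=\min\{c(t,k),v(t,k)\}$. The HJB equation reads
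\begin{equation}\label{eq:HJB}
\begin{split}
\partial_tw(t,k)&=\lambda(t,k)\bigl(w(t,k)-\min\{c(t,k+1),w(t,k+1)\}\bigr),\\
w(0,k)&=h(k),\qquad k\in\N_0 .
\end{split}
\end{equation}
By a \emph{solution} we mean any $w:(S,0]\times\N_0\to\R$ that is locally absolutely continuous in $t$, satisfies the differential equation for almost every $t$, and takes the boundary values $h$. Our standing assumption is the following.
\begin{enumerate}[label=(B)]
\item\label{B} There are numbers $K_k>0$, with $K_{k+1}/K_k$ non-decreasing in $k$, such that $c(t,k)\le K_k$ and $h(k)\le K_k$ for all $t\in[S,0]$ and $k\in\N_0$.
\end{enumerate}

\begin{thm}\label{thm:main}
Let $\mu$ be any prior on $(0,\infty)$ and assume \ref{B}.
\begin{enumerate}[label=(\alph*)]
\item The function $v$ solves \eqref{eq:HJB}, and $v(\cdot,k)$ is continuous at $S$ if $m_k(S)<\infty$. Suppose that the infima $h(k)$ are attained. Then it is optimal to take the first free lot $t\le0$ with $c(t,N_t)\le v(t,N_t)$ and, if there is none, to continue with a rule attaining $h(N_0)$.
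\item The function $v$ is the only solution of \eqref{eq:HJB} if
\begin{equation}\label{eq:carleman}
\sum_{k\ge1}\bigl(K_k\,m_k(0)\bigr)^{-1/k}=\infty .
\end{equation}
This condition holds for every prior if $(K_k)$ grows at most exponentially.
\item If \eqref{eq:carleman} fails, then there is a cost function satisfying \ref{B} with the same $(K_k)$ for which \eqref{eq:HJB} has more than one solution.
\end{enumerate}
\end{thm}

Existence and uniqueness are proved in Section~\ref{sec:existence}, and the solution is identified with $v$ in Section~\ref{sec:verification}. For the explicit solution we use three further conditions.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The function $c$ is bounded on $[S,0]\times\N_0$, the function $h$ is bounded, and after the target it is optimal to take the first free lot: $h(k)=\E_{0,k}[c(\tau_0^1,k+1)]$.
\item\label{P2} The loss $\rho(k):=h(k)-c(0,k)$ from rejecting a lot at the target is positive and non-increasing in $k\ge1$.
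\item\label{P3} For $k\ge1$ the function $c(\cdot,k)$ is locally absolutely continuous on $(S,0]$, and the mean rate of decrease of the costs,
\[
d(t,k):=-\partial_tc(t,k)-\lambda(t,k)\bigl(c(t,k+1)-c(t,k)\bigr),
\]
satisfies $0<d(t,k)\le d(t,k+1)$ for almost every $t\in(S,0)$.
\end{enumerate}

We use the abbreviations
\[
C_k(t):=c(t,k)m_k(t),\qquad H_k:=h(k)m_k(0),\qquad Q_k(t):=H_k+\int_t^0C_{k+1}(s)\td s .
\]
Under \ref{P1} we have $Q_k(t)=\int_t^\infty C_{k+1}(s)\td s$. The Abel--Gontcharoff polynomials are defined by $G_0:=1$ and
\[
G_j(t;z_1,\dots,z_j):=\int_t^{z_1}G_{j-1}(s;z_2,\dots,z_j)\td s .
\]
If $t\le z_1\le\dots\le z_j$, this is the volume of $\{t<s_1<\dots<s_j:\ s_i<z_i\text{ for all }i\}$. For a non-decreasing sequence $z=(z_k)_{k\ge1}$ in $[S,0]$, let $\tau_z$ be the first jump time $s$ with $s\ge z_{N_s}$, and put
\begin{equation}\label{eq:series}
U_k^z(t):=
\begin{cases}
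\displaystyle\sum_{j\ge0}G_j(t;z_{k+1},\dots,z_{k+j})\,Q_{k+j}(z_{k+j+1}),& t<z_{k+1},\\[3mm]
Q_k(t),& z_{k+1}\le t\le0 .
\end{cases}
\end{equation}

\begin{thm}\label{thm:explicit}
Let $\mu$ be any prior on $(0,\infty)$ and assume \ref{P1}--\ref{P3}.
\begin{enumerate}[label=(\alph*)]
\item There is a non-decreasing sequence $b=(b_k)_{k\ge1}$ in $[S,0)$ such that, for $t\in(S,0]$, we have $c(t,k)\le v(t,k)$ if and only if $t\ge b_k$. The rule $\tau_b$ is optimal. If $\mu$ is non-degenerate and $b_k>S$, then $b_k<b_{k+1}$.
\item For every state $(t,k)$ with $t\le0$ we have $v(t,k)=U_k^b(t)/m_k(t)$.
\item The sequence $b$ is the only non-decreasing sequence $z$ in $[S,0]$ such that, for all $k\ge1$,
\begin{equation}\label{eq:system}
C_k(z_k)=U_k^z(z_k)\quad\text{if }z_k>S,\qquad\quad
C_k\le U_k^z\ \text{ on }(S,0]\quad\text{if }z_k=S .
\end{equation}
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sec:explicit}. The system \eqref{eq:system} is triangular because the function $U_k^z$ involves only $z_{k+1},z_{k+2},\dots$.

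\begin{rem}
Theorem~\ref{thm:main} contains Theorem~2 of \citet{ABT}. Under their conditions (C1)--(C3), the first free lot after the target is optimal and $h$ is bounded (their Remark~1 and Lemma~6), while (C2) bounds $c$ on $[S,0]\times\N_0$. So \ref{B} holds with a constant sequence. In particular, the word ``bounded'' can be deleted from their uniqueness statement.
\end{rem}

\begin{rem}
The admissible growth depends on the prior. For a gamma prior, $m_k(0)^{1/k}$ is of order $k$. Hence $K_k=(\ln(k+e))^{qk}$, $q\ge0$, satisfies \eqref{eq:carleman} exactly if $q\le1$. For a prior with bounded support, $m_k(0)^{1/k}$ is of order one, and $K_k=(k!)^q$ satisfies \eqref{eq:carleman} exactly if $q\le1$.
\end{rem}

\begin{exa}\label{ex:distance}
Let $c(t,k)=f(t)$. Suppose that $f$ is absolutely continuous on $[S,0]$ with $f'<0$ almost everywhere, that $f$ is non-decreasing and non-constant on $[0,\infty)$, and that $\E_{0,0}f(\tau_0^1)<\infty$. Then $d=-f'$ and $h(k)=\E_{0,k}f(\tau_0^1)>f(0)$. By Lemma~\ref{lem:basic}, the probability $P_{0,k}(\tau_0^1>s)=\exp(-\int_0^s\lambda(r,k)\td r)$ is non-increasing in $k$, and hence so is $h$. Thus \ref{P1}--\ref{P3} hold.

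For $f(t)=|t|$ the integrability condition means $\E[1/\Lambda]<\infty$. Then $m_{-1}$ is finite, and integration by parts gives
\begin{equation}\label{eq:Qdistance}
Q_k(t)=|t|\,m_k(t)-m_{k-1}(t)+2m_{k-1}(0),\qquad t\le0 .
\end{equation}
Suppose in addition that $\mu$ is the gamma distribution with shape $\alpha>1$ and rate $\beta$, so that $m_k(t)=\beta^\alpha\Gamma(\alpha+k)\Gamma(\alpha)^{-1}(\beta+t-S)^{-\alpha-k}$. Put $\beta_0:=\beta-S$, $x_k:=1+b_k/\beta_0$, $n:=\alpha+k-1$ and $q_n(x):=nx^{-n-1}-(n+1)x^{-n}+2$. For $b_k>S$, Equation~\eqref{eq:system} becomes
\[
\frac{n(1-x_k)}{x_k^{n+1}}=\sum_{j\ge0}\frac{\Gamma(n+j)}{\Gamma(n)}\,G_j(x_k;x_{k+1},\dots,x_{k+j})\,q_{n+j}(x_{k+j+1}).
\]
\end{exa}

\begin{exa}
Let $\E[1/\Lambda]<\infty$ and $c(t,k)=|t|+\E_{t,k}|\tau_t^1|$ for $t>S$. This is the cost for two cars taking consecutive free lots, from \citet[Example~2]{ABT}. By \eqref{eq:Qdistance},
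\[
C_k(t)=2|t|\,m_k(t)-m_{k-1}(t)+2m_{k-1}(0),\qquad S<t\le0 .
\]
Since $m_kd=-(C_k'+C_{k+1})$, we get $d(t,k)=2\bigl(1-m_k(0)/m_k(t)\bigr)$. So \ref{P3} follows from \eqref{eq:posterior}. After the target, the first two free lots are pathwise the best pair. With $e_k:=\E_{0,k}[1/\Lambda]$, which is non-increasing in $k$, we obtain $h(k)=3e_k$, $\rho(k)=2e_k$, and $c(t,k)\le2|S|+e_k$ for $t\le0$. Thus \ref{P1} and \ref{P2} hold as well.
\end{exa}

\section{Existence and uniqueness of a solution of the HJB equation}\label{sec:existence}

Put $u_k(t):=m_k(t)w(t,k)$. As $m_k'=-m_{k+1}$, the differential equation in \eqref{eq:HJB} turns into $u_k'=-\min\{C_{k+1},u_{k+1}\}$. Hence $w$ is a solution if and only if the $u_k$ are continuous and $u=\Phi u$ on $(S,0]$, where
\begin{equation}\label{eq:Phi}
(\Phi u)_k(t):=H_k+\int_t^0\min\{C_{k+1}(s),u_{k+1}(s)\}\td s .
\end{equation}
In this form the possibly unbounded coefficients $\lambda(t,k)$ have disappeared.

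\begin{lemm}\label{lem:existence}
Assume \ref{B}. The iterates $\Phi^j0$ increase to a limit $\bar u\ge0$, and $\bar u_k(t)=(\Phi\bar u)_k(t)<\infty$ at every state with $t\le0$. In particular, $\bar w(t,k):=\bar u_k(t)/m_k(t)$ solves \eqref{eq:HJB}, and $\bar w(\cdot,k)$ is continuous at $S$ if $m_k(S)<\infty$.
\end{lemm}

\begin{proof}
The operator $\Phi$ is monotone and $\Phi0\ge0$. Moreover,
\[
(\Phi u)_k(t)\le H_k+K_{k+1}\int_t^0m_{k+1}(s)\td s\le H_k+K_{k+1}m_k(t).
\]
The claims follow by monotone convergence.
\end{proof}

Uniqueness rests on two lemmas. The first shows that every solution automatically obeys a two-sided bound.

\begin{lemm}\label{lem:apriori}
Let $S<a<a+\varepsilon<0$ with $\varepsilon\le1$. Let $M_k>0$ satisfy $M_k\ge kM_{k-1}$ for $k\ge1$, and suppose that $H_k\le M_k$ and $C_k\le M_k$ on $[a,0]$ for all $k$. If $u=\Phi u$, then there is $R<\infty$ such that
\[
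|u_n(t)|\le R^{n+1}M_{n+1},\qquad t\in[a+\varepsilon,0],\ n\in\N_0 .
\]
\end{lemm}

\begin{proof}
From \eqref{eq:Phi} we get the upper bound $u_j\le(1+|S|)M_{j+1}$ on $[a,0]$. For $a\le s\le t\le0$ we also get
\[
u_j(s)\le u_j(t)+\int_s^tu_{j+1}(r)\td r,\qquad u_n(s)\le u_n(t)+M_{n+1}(t-s).
\]
Start with the second inequality and apply the first for $j=n-1,\dots,0$. This yields
\[
u_0(s)\le\sum_{j=0}^nu_j(t)\frac{(t-s)^j}{j!}+M_{n+1}\frac{(t-s)^{n+1}}{(n+1)!}.
\]
Now let $t\ge a+\varepsilon$, choose $s=t-\varepsilon$, and solve for $u_n(t)$:
\[
-u_n(t)\le\frac{n!}{\varepsilon^n}\Bigl(\max_{[a,0]}|u_0|+(1+|S|)\sum_{j<n}\frac{M_{j+1}}{j!}+\frac{M_{n+1}}{(n+1)!}\Bigr).
\]
Since $M_k\ge kM_{k-1}$, we have $n!\,M_{j+1}/j!\le M_{n+1}$ for $j<n$, and $n!\le M_{n+1}/M_0$. Therefore
\[
-u_n(t)\le\varepsilon^{-n}M_{n+1}\Bigl(M_0^{-1}\max_{[a,0]}|u_0|+(1+|S|)n+1\Bigr),
\]
which proves the claim.
\end{proof}

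\begin{lemm}\label{lem:bang}
Let $M_k>0$ be such that $r_k:=M_k/M_{k-1}$ is non-decreasing and $\sum_k1/r_k=\infty$. Let $f_k$, $k\in\N_0$, be absolutely continuous on $[a,0]$, with $f_k(0)=0$, $|f_k|\le M_k$, and $|f_k'|\le|f_{k+1}|$ almost everywhere. Then all $f_k$ vanish.
\end{lemm}

\begin{proof}
Following Bang, consider $B(t):=\sup_ke^{-k}|f_k(t)|/M_k$. The $k$-th term is at most $e^{-k}$, so $B$ is continuous. Also $B(0)=0$. Suppose that $B(t_0)>e^{-n_0}$ for some $t_0$ and some $n_0\in\N$. For $n\ge n_0$ let $s_n$ be the first point after $t_0$ with $B(s_n)=e^{-n}$. These points increase with $n$.

On $[s_n,s_{n+1}]$ we have $B\ge e^{-n-1}$, so the supremum is a maximum over $k\le n+1$. Hence $B$ is absolutely continuous on this interval, and almost everywhere
\[
|B'|\le\max_{k\le n+1}\frac{|f_{k+1}|}{e^kM_k}\le e\,r_{n+2}\,B .
\]
Thus $1=\ln B(s_n)-\ln B(s_{n+1})\le e\,r_{n+2}(s_{n+1}-s_n)$. It follows that $\sum_{n\ge n_0}1/r_{n+2}\le e|a|$, a contradiction.
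\end{proof}

\begin{prop}\label{prop:unique}
Under \ref{B} and \eqref{eq:carleman}, Equation~\eqref{eq:HJB} has at most one solution.
\end{prop}

\begin{proof}
Fix an integer $p\ge2$ and let $a:=S+|S|/p$. The sequences $X_k:=K_km_k(a)$ and $Z_k:=K_km_k(0)$ are log-convex. We first transfer \eqref{eq:carleman} from $Z$ to $X$. Jensen's inequality gives $m_k(a)^p\le m_{pk}(0)$, and log-convexity gives $(K_k/K_0)^p\le K_{pk}/K_0$. Hence
\[
(X_k/K_0)^{-1/k}\ge(Z_{pk}/K_0)^{-1/(pk)} .
\]
Constant factors under the roots do not affect divergence. Since $(Z_k/Z_0)^{-1/k}$ is non-increasing, the series \eqref{eq:carleman} still diverges along the multiples of $p$. So $\sum_kX_k^{-1/k}=\infty$. Carleman's inequality $\sum_k(x_1\cdots x_k)^{1/k}\le e\sum_kx_k$, valid for all $x_k>0$, now shows that $\sum_kX_{k-1}/X_k=\infty$.

Let $r_k:=\max\{k,X_k/X_{k-1}\}$ and $M_k:=X_0r_1\cdots r_k\ge X_k$. By Cauchy's condensation test, $\sum_i2^iX_{2^i-1}/X_{2^i}=\infty$. Hence
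\[
\sum_i2^i/r_{2^i}=\sum_i\min\{1,\,2^iX_{2^i-1}/X_{2^i}\}=\infty ,
\]
and the same test gives $\sum_k1/r_k=\infty$.

Let $u$ and $\tilde u$ be two fixed points of $\Phi$ and put $f_k:=u_k-\tilde u_k$. Then $f_k(0)=0$ and $|f_k'|\le|f_{k+1}|$. As $m_k$ is decreasing, $(M_k)$ satisfies the assumptions of Lemma~\ref{lem:apriori}. So for small $\varepsilon>0$ there is an $R$ with $|f_k|\le2R^{k+1}M_{k+1}$ on $[a+\varepsilon,0]$. The successive ratios of these bounds are $Rr_{k+1}$, and Lemma~\ref{lem:bang} shows that $u=\tilde u$ on $[a+\varepsilon,0]$. Finally let $\varepsilon\to0$ and $p\to\infty$.
\end{proof}

\begin{prop}\label{prop:nonunique}
Let $(K_k)$ be positive and log-convex, and suppose that \eqref{eq:carleman} fails. Then \eqref{eq:HJB} has at least two solutions for the cost function $c(t,k)=K_k\I_{\{t\le0\}}$.
\end{prop}

\begin{proof}
We use the following fact \citep[Theorem~1.3.5]{Hor}. If $a_0\ge a_1\ge\dots>0$ have a finite sum $a$, then there is $f\in C^\infty(\R)$ with support in $[0,a]$, $\int f=1$, and $|f^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k$.

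Let $Z_k:=K_km_k(0)$. By log-convexity, $Z_{k-1}/Z_k\le(Z_k/Z_0)^{-1/k}$, and the right-hand side is summable. Choose $a_0:=\gamma$ and $a_k:=\min\{\gamma,2Z_{k-1}/Z_k\}$, with $\gamma>0$ so small that $\sum_ka_k<|S|$. Since $a_k=2Z_{k-1}/Z_k$ for all large $k$, the resulting function satisfies $\sup_k\|f^{(k)}\|_\infty/Z_k<\infty$. After a translation and multiplication by a constant, we have $f\ne0$ with support in $(S,0)$ and $|f^{(k)}|\le Z_k\le C_k$ on $(S,0]$.

For the given cost function $h=0$. So both $u_k=0$ and $u_k=(-1)^kf^{(k)}$ are fixed points of $\Phi$.
\end{proof}

\section{Verification}\label{sec:verification}

For a state $(t,k)$ with $t\le0$ and $\tau\in\cT_t$, put
\[
Y_\tau:=c(\tau,N_\tau)\I_{\{\tau\le0\}}+h(N_0)\I_{\{\tau>0\}} .
\]

\begin{lemm}\label{lem:truncate}
We have $v(t,k)=\inf_{\tau\in\cT_t}\E_{t,k}Y_\tau$.
\end{lemm}

\begin{proof}
Condition on the path of $N$ up to $0$. On $\{\tau>0\}$ the remaining rule belongs to $\cT_0$, and the future of $N$ has law $P_{0,N_0}$. So its conditional expected cost is at least $h(N_0)$, and $\E_{t,k}c(\tau,N_\tau)\ge\E_{t,k}Y_\tau$. Conversely, choose an $\varepsilon$-optimal rule for each of the countably many states $(0,l)$, and follow it on $\{\tau>0,N_0=l\}$. The modified rule has expected cost at most $\E_{t,k}Y_\tau+\varepsilon$.
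\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:density}, for non-negative $w$ and $u_k=m_kw(\cdot,k)$ we have
\begin{equation}\label{eq:firstjump}
\frac{(\Phi u)_k(t)}{m_k(t)}=\E_{t,k}\Bigl[h(k)\I_{\{\tau_t^1>0\}}+\min\{c,w\}(\tau_t^1,k+1)\,\I_{\{\tau_t^1\le0\}}\Bigr].
\end{equation}
Let $w_j(t,k):=(\Phi^j0)_k(t)/m_k(t)$. We claim that $\E_{t,k}Y_\tau\ge w_j(t,k)$ for all states with $t\le0$ and all $\tau\in\cT_t$. This is clear for $j=0$. Assume it for $j$, and condition on $\tau_t^1=s$. If $s>0$, then $Y_\tau=h(k)$. If $s\le0$, the rule either stops and pays $c(s,k+1)$, or continues with a rule in $\cT_s$. In the latter case the conditional expectation of $Y_\tau$ is at least $w_j(s,k+1)$. Now \eqref{eq:firstjump} gives the claim for $j+1$. Lemmas~\ref{lem:existence} and~\ref{lem:truncate} imply $v\ge\bar w$.

Let $\sigma$ be the first jump time $s\in(t,0]$ with $c(s,N_s)\le\bar w(s,N_s)$, and let $\sigma:=\tau_0^1$ if there is none. Applying \eqref{eq:firstjump} to $\bar u=\Phi\bar u$ at $j$ successive jumps, we obtain
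\[
\bar w(t,k)=\E_{t,k}\Bigl[Y_\sigma\I_{\{\sigma\le\tau_t^j\}}+\bar w(\tau_t^j,k+j)\I_{\{\sigma>\tau_t^j\}}\Bigr]\ge\E_{t,k}\bigl[Y_\sigma\I_{\{\sigma\le\tau_t^j\}}\bigr].
\]
Since $\tau_t^j\to\infty$ almost surely, monotone convergence gives $\bar w(t,k)\ge\E_{t,k}Y_\sigma\ge v(t,k)$. So $v=\bar w$ and $v(t,k)=\E_{t,k}Y_\sigma$. The last expectation is the expected cost of the rule described in (a). This proves (a).

Uniqueness in (b) is Proposition~\ref{prop:unique}. If $K_k\le R^{k+1}$, then $m_k(0)\le k!\,|S|^{-k}$ shows that the terms in \eqref{eq:carleman} are bounded below by a positive multiple of $1/k$. Part (c) is Proposition~\ref{prop:nonunique}.
\end{proof}

\section{Solving the HJB equation}\label{sec:explicit}

From now on we assume \ref{P1}--\ref{P3}. Then \ref{B} holds with a constant $K$, and Theorem~\ref{thm:main}(b) applies.

For $j\ge1$ let $v^{(j)}(t,k)$ be the infimum of the expected costs over all $\tau\in\cT_t$ with $\tau\le\tau_t^j$, and put $v^{(0)}:=c$. Backward induction, \ref{P1} and \eqref{eq:firstjump} give $m_kv^{(j)}(\cdot,k)=(\Phi^jC)_k$ on $(S,0]$. For $k\ge1$ and $t\in(S,0]$ we consider the weighted gains from driving on,
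\[
A_k:=m_k\bigl(c(\cdot,k)-v(\cdot,k)\bigr),\qquad A_k^{(j)}:=m_k\bigl(c(\cdot,k)-v^{(j)}(\cdot,k)\bigr).
\]
Since $\min\{x,y\}=x-(x-y)^+$, we have $A^{(0)}_k=0$ and
\begin{equation}\label{eq:A}
A_k(t)=g_k(t)+\int_t^0A_{k+1}(s)^+\td s,\qquad
A_k^{(j+1)}(t)=g_k(t)+\int_t^0A_{k+1}^{(j)}(s)^+\td s ,
\end{equation}
where $g_k:=C_k-Q_k$. Note that $g_k'=C_k'+C_{k+1}=-m_kd(\cdot,k)$, and therefore
\begin{equation}\label{eq:g}
g_k(t)=-m_k(0)\rho(k)+\int_t^0m_k(s)d(s,k)\td s .
\end{equation}

\begin{lemm}\label{lem:monotone}
The functions $A_k$ and $A_k^{(j)}$, $j\ge1$, are continuous, strictly decreasing, and negative at $0$. As $j$ increases from $1$ to $\infty$, the functions $A_k^{(j)}$ increase to $A_k$. Moreover,
\begin{equation}\label{eq:monk}
A_k(t)/m_k(0)\le A_{k+1}(t)/m_{k+1}(0),
\end{equation}
with strict inequality if $t<0$ and $\mu$ is non-degenerate.
\end{lemm}

\begin{proof}
The first assertion follows from \eqref{eq:A}, \eqref{eq:g}, $d>0$ and $\rho>0$. The functions $v^{(j)}$, $j\ge1$, decrease in $j$. By dominated convergence their limit solves \eqref{eq:HJB}, so it equals $v$.

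Let a hat denote division of a function with index $k$ by $m_k(0)$. Then
\[
\hat A_k^{(j+1)}(t)=\hat g_k(t)+\lambda(0,k)\int_t^0\hat A_{k+1}^{(j)}(s)^+\td s,\qquad
\hat g_k(t)=-\rho(k)+\int_t^0e^{\int_s^0\lambda(r,k)\td r}d(s,k)\td s .
\]
By \eqref{eq:posterior}, \ref{P2} and \ref{P3}, both $\lambda(0,k)$ and $\hat g_k$ are non-decreasing in $k$. By induction on $j$, so is $\hat A_k^{(j)}$. Letting $j\to\infty$ gives \eqref{eq:monk}. Inserting \eqref{eq:monk} into the corresponding equation for $\hat A_k$ shows that $\hat A_{k+1}-\hat A_k\ge\hat g_{k+1}-\hat g_k$. If $\mu$ is non-degenerate, then $\lambda(r,k+1)>\lambda(r,k)$, and the last difference is positive for $t<0$.
\end{proof}

\begin{lemm}\label{lem:series}
For every non-decreasing sequence $z$ in $[S,0]$ and every state with $t\le0$,
\[
U_k^z(t)=m_k(t)\,\E_{t,k}[c(\tau_z,N_{\tau_z})]\le Km_k(t).
\]
\end{lemm}

\begin{proof}
If $t\ge z_{k+1}$, the next free lot is taken, and the identity follows from \eqref{eq:density}. Let $t<z_{k+1}$. Exactly $j$ lots are rejected if and only if the jump times $s_1<s_2<\cdots$ satisfy $s_i<z_{k+i}$ for $i\le j$ and $s_{j+1}\ge z_{k+j+1}$. Since $z$ is non-decreasing, these conditions already imply $s_{j+1}>s_j$. So the domain of integration is a product. By \eqref{eq:density}, the cost times the density is $C_{k+j+1}(s_{j+1})/m_k(t)$. Integration over $s_1,\dots,s_j$ gives the factor $G_j(t;z_{k+1},\dots,z_{k+j})$, and integration over $s_{j+1}$ gives $Q_{k+j}(z_{k+j+1})/m_k(t)$. Summing over $j$ proves the identity. By \ref{P1}, the expected cost equals $\E_{t,k}Y_{\tau_z}$, which is at most $K$.
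\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Put $b_k:=\inf\{t\in(S,0]:A_k(t)\le0\}$. By Lemma~\ref{lem:monotone} we have $b_k\le b_{k+1}<0$, and $A_k(t)\le0$ holds exactly for $t\ge b_k$. If $b_k>S$, then $A_k(b_k)=0$. For non-degenerate $\mu$ this implies $A_{k+1}(b_k)>0$, and so $b_{k+1}>b_k$. The rule $\tau_b$ is optimal by Theorem~\ref{thm:main}(a). This proves (a), and (b) follows from Lemma~\ref{lem:series}.

By (a) and (b), the sequence $b$ satisfies \eqref{eq:system}. Let $z$ be any non-decreasing sequence satisfying \eqref{eq:system}, and put $\tilde A_k:=C_k-U_k^z$. Conditioning on the first jump in Lemma~\ref{lem:series} gives
\begin{equation}\label{eq:Uz}
U_k^z(t)=H_k+\int_t^0\bigl(C_{k+1}(s)-\tilde A_{k+1}(s)\I_{\{s<z_{k+1}\}}\bigr)\td s,\qquad k\ge0 .
\end{equation}
Hence, for $k\ge1$ and almost every $t$,
\begin{equation}\label{eq:Atilde}
\tilde A_k'(t)=-m_k(t)d(t,k)-\tilde A_{k+1}(t)\I_{\{t<z_{k+1}\}} .
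\end{equation}
Let $f_k:=(-\tilde A_k)^+\I_{(S,z_k)}$. For $S<t<z_k$ we integrate \eqref{eq:Atilde} from $t$ to $z_k$, using $\tilde A_k(z_k)=0$ and $d>0$. This gives $f_k(t)\le\int_t^0f_{k+1}(s)\td s$, an inequality which is trivial for $t\ge z_k$. Also $f_k\le U_k^z\le Km_k$. Iterating $j$ times and using \eqref{eq:density}, we find
\[
f_k(t)\le K\int_{t<s_1<\dots<s_j<0}m_{k+j}(s_j)\td s_1\cdots\td s_j=Km_k(t)\,P_{t,k}(\tau_t^j\le0).
\]
The right-hand side tends to zero as $j\to\infty$. So $\tilde A_k\ge0$ on $(S,z_k)$ for all $k\ge1$.

Now \eqref{eq:Atilde} shows that every $\tilde A_k$ is strictly decreasing. Together with \eqref{eq:system}, this implies that $\tilde A_k(t)>0$ holds exactly for $t<z_k$. Thus \eqref{eq:Uz} says that $U^z=\Phi U^z$. By Theorem~\ref{thm:main}(b) we have $\tilde A_k=A_k$, and hence $z=b$.
\end{proof}

\section{A comparison with look-ahead rules}\label{sec:lookahead}

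Let $j\ge1$. The \emph{$j$-step look-ahead rule} takes the $k$-th free lot, located at $t\le0$, if $c(t,k)\le v^{(j)}(t,k)$. After the target it takes the first free lot. The case $j=1$ is the OSLA rule. By Lemma~\ref{lem:monotone}, the rule accepts the lot exactly if $t\ge b_k^{(j)}$, where
\[
b_k^{(j)}:=\inf\{t\in(S,0]:A_k^{(j)}(t)\le0\},\qquad b_k^{(1)}\le b_k^{(2)}\le\dots\le b_k .
\]

\begin{thm}\label{thm:never}
Assume \ref{P1}--\ref{P3}, let $\mu$ be non-degenerate, and let $j\ge1$. Then $b_k^{(j)}<b_k$ for every $k$ with $b_k>S$. The $j$-step look-ahead rule is optimal for \eqref{eq:problem} if and only if $b_1=S$.
\end{thm}

\begin{proof}
We show by induction on $j$ that $A_k>A_k^{(j)}$ on $(S,b_{k+1})$ for all $k\ge1$. By \eqref{eq:A},
\[
A_k(t)-A_k^{(j)}(t)=\int_t^0\bigl(A_{k+1}(s)^+-A_{k+1}^{(j-1)}(s)^+\bigr)\td s ,
\]
and the integrand is non-negative. On $(t,b_{k+1})$ we have $A_{k+1}>0$. So the integrand is positive there: for $j=1$ because $A^{(0)}_{k+1}=0$, and for $j>1$ by the induction hypothesis and $b_{k+1}\le b_{k+2}$.

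If $b_k>S$, then $b_k<b_{k+1}$. Hence $A_k^{(j)}(b_k)<A_k(b_k)=0$, which gives $b_k^{(j)}<b_k$.

If $b_1=S$, then both rules take the first free lot. If $b_1>S$, then with positive probability the first free lot lies at a point $s\in(b_1^{(j)},b_1)$. There the look-ahead rule pays $c(s,1)>v(s,1)$. For all other positions of the first lot, its conditional expected cost is at least that of $\tau_b$. So it is not optimal.
\end{proof}

For the rest of the section let $c(t,k)=|t|$, $\E[1/\Lambda]<\infty$ and $L:=\ln2$. By \eqref{eq:Qdistance},
\begin{equation}\label{eq:gdistance}
g_k(t)=m_{k-1}(t)-2m_{k-1}(0)=m_{k-1}(0)\Bigl(\exp\int_t^0\lambda(s,k-1)\td s-2\Bigr).
\end{equation}
In particular, $b_1\ge b_1^{(1)}>S$ whenever $P(N_0=0)=m_0(0)<1/2$. So, for a non-degenerate prior, every look-ahead rule is suboptimal as soon as a free lot before the target is more likely than not.

To measure the error we need an upper bound for $A_k$. It comes from a comparison with a driver who knows $\Lambda$.

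\begin{lemm}\label{lem:oracle}
For $k\ge1$ and $t\in(S,0]$ we have $A_k(t)\le m_{k-1}(t)\bigl(|t|\,\lambda(t,k-1)-L\bigr)$.
\end{lemm}

\begin{proof}
We first recall the solution for a known intensity $x$. Let $\psi(t):=-t+(2e^{xt}-1)/x$. On $[-L/x,0]$ we have $\psi'(t)=x(\psi(t)-|t|)\ge0$. Moreover, $\psi(-L/x)=L/x$ and $\psi(0)=1/x$. So $\psi(\max\{t,-L/x\})$ solves \eqref{eq:HJB} for the point mass at $x$, and by Theorem~\ref{thm:main} it is the value function. Thus every rule has expected cost at least $L/x$. Conditioning on $\Lambda$ gives $v(t,k)\ge L\,\E_{t,k}[1/\Lambda]=L\,m_{k-1}(t)/m_k(t)$, which is the claim.
\end{proof}

\begin{thm}\label{thm:gap}
Let $c(t,k)=|t|$, and let $\mu$ be non-degenerate with $\E[1/\Lambda]<\infty$. Let $j,k\ge1$ and suppose that $a:=b_k^{(1)}>S$. Put $\bar\lambda:=\lambda(a,k-1)$, $\bar\eta:=\eta(a,k-1)$ and
\[
\theta:=\bar\eta+\max_{k-1\le l\le k+j-1}\ \max_{t\in[a,0]}\Bigl|\frac{\eta(t,l)}{\bar\eta}-1\Bigr| .
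\]
If $\theta$ is smaller than a positive constant depending only on $j$, then
\begin{equation}\label{eq:gap}
b_k-b_k^{(j)}=\frac{(\bar\eta\ln2)^{j+1}}{\bar\lambda}\bigl(\kappa_j+O(\theta)\bigr),\qquad
\kappa_j:=\frac{(j+2)^j-(j+1)^j}{(j+1)!},
\end{equation}
where the implied constant depends only on $j$. In particular, for the gamma prior with shape $\alpha>1$ and rate $\beta$, and with $n:=\alpha+k-1$,
\begin{equation}\label{eq:gapgamma}
b_k-b_k^{(j)}=(\beta-S)\,\frac{(\ln2)^{j+1}}{n^{j+2}}\bigl(\kappa_j+O(1/n)\bigr),\qquad k\to\infty .
\end{equation}
\end{thm}

\begin{proof}
All implied constants depend only on $j$, and $\theta\le1$ is taken as small as needed. Put $\varepsilon:=L\bar\eta$, $\delta:=\varepsilon/\bar\lambda$, and $\lambda_i(t):=\lambda(t,k-1+i)$ for $0\le i\le j+1$.

\emph{Step 1: the intensities.} By \eqref{eq:gdistance} we have $\int_a^0\lambda_0(s)\td s=L$. By \eqref{eq:posterior} we have $0\le-(\ln\lambda_0)'\le2\bar\eta\lambda_0$ on $[a,0]$. Integrating this, and using the first identity in \eqref{eq:posterior}, we obtain uniformly for $t\in[a,0]$
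\begin{equation}\label{eq:intensities}
\lambda_0(t)=\bar\lambda\bigl(1+O(\varepsilon)\bigr),\qquad
\lambda_i(t)=\lambda_0(t)\bigl(1+i\bar\eta+O(\varepsilon\theta)\bigr),\qquad
\bar\lambda|a|=L+O(\varepsilon).
\end{equation}

\emph{Step 2: rescaling.} For $t=a+\delta y\in[a,0]$ define
\[
F_i(y):=\frac{A_{k+i}(t)}{2\varepsilon\,m_{k+i-1}(0)},\qquad
F_i^{(l)}(y):=\frac{A^{(l)}_{k+i}(t)}{2\varepsilon\,m_{k+i-1}(0)},\quad l\ge1 .
\]
By \eqref{eq:intensities}, uniformly on $[a,0]$ we have $|t|\lambda_i(t)-L=-\varepsilon y+O(\varepsilon)$ and $m_{k+i-1}(t)/m_{k+i-1}(0)\le4$. So Lemma~\ref{lem:oracle} yields a constant $R\ge j+2$, depending only on $j$, such that
\begin{equation}\label{eq:Fbound}
F_i^{(l)}(y)^+\le F_i(y)^+\le2(R-y)^+,\qquad 0\le i\le j+1 .
\end{equation}
For small $\theta$ we have $|a|/\delta>R$. From now on let $y\in[0,R]$ and $0\le i\le j$. Equation~\eqref{eq:A} becomes
\begin{equation}\label{eq:F}
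F_i(y)=F_i^{(1)}(y)+\varepsilon_i\int_y^RF_{i+1}(z)^+\td z,\qquad
F_i^{(l+1)}(y)=F_i^{(1)}(y)+\varepsilon_i\int_y^RF_{i+1}^{(l)}(z)^+\td z ,
\end{equation}
with $\varepsilon_i:=\delta\lambda_i(0)=\varepsilon(1+O(\varepsilon))$. By \eqref{eq:intensities},
\[
\int_t^0\lambda_i(s)\td s=\int_a^0\lambda_i(s)\td s-\int_a^t\lambda_i(s)\td s=L+\varepsilon\bigl(i-y+O(\theta)\bigr).
\]
Hence \eqref{eq:gdistance} gives $F_i^{(1)}(y)=i-y+O(\theta)$. By \eqref{eq:Fbound}, the integral terms in \eqref{eq:F} are $O(\varepsilon)$. Therefore
\begin{equation}\label{eq:linear}
F_i(y)=i-y+O(\theta),\qquad F_i^{(l)}(y)=i-y+O(\theta).
\end{equation}

\emph{Step 3: propagation of the error.} For $1\le l\le j$ put $D_l:=F_{j-l}-F_{j-l}^{(l)}\ge0$. Define
\[
p_1(y):=\int_y^R(j-z)^+\td z,\qquad p_{l+1}(y):=\int_y^Rp_l(z)\I_{\{z\le j-l\}}\td z .
\]
We claim that
\begin{equation}\label{eq:D}
D_l(y)=\varepsilon^l\bigl(p_l(y)+O(\theta)\bigr).
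\end{equation}
For $l=1$ this follows from $D_1(y)=\varepsilon_{j-1}\int_y^RF_j(z)^+\td z$ and \eqref{eq:linear}. Suppose it holds for some $l<j$. By \eqref{eq:F},
\[
D_{l+1}(y)=\varepsilon_{j-l-1}\int_y^R\bigl(F_{j-l}(z)^+-F_{j-l}^{(l)}(z)^+\bigr)\td z .
\]
The integrand lies between $0$ and $D_l(z)=O(\varepsilon^l)$. By \eqref{eq:linear}, it equals $D_l(z)\I_{\{z\le j-l\}}$ outside an interval of length $O(\theta)$ around $j-l$. This gives \eqref{eq:D} for $l+1$.

\emph{Step 4: the thresholds.} Write $b_k=a+\delta y^*$ and $b_k^{(j)}=a+\delta y^{(j)}$. The numbers $y^*\ge y^{(j)}\ge0$ are the zeros of $F_0$ and $F_0^{(j)}$. They are $O(\theta)$ by \eqref{eq:linear}. On $[0,R]$ we have
\[
F_0'(y)=-\frac{\lambda_0(t)}{2\bar\lambda}\exp\Bigl(\int_t^0\lambda_0(s)\td s\Bigr)-\varepsilon_0F_1(y)^+=-1+O(\theta).
\]
Since $F_0(y^{(j)})=D_j(y^{(j)})$ and $p_j$ is Lipschitz continuous, it follows that
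\[
y^*-y^{(j)}=\bigl(1+O(\theta)\bigr)D_j(y^{(j)})=\varepsilon^j\bigl(p_j(0)+O(\theta)\bigr).
\]
Multiplication by $\delta$ gives \eqref{eq:gap}, with $p_j(0)$ in place of $\kappa_j$.

\emph{Step 5: the constant.} The number $p_j(0)$ is the volume of
\[
\{0<y_1<\dots<y_{j+1}\le j:\ y_i\le i\text{ for }i\le j\}.
\]
Relaxing the constraint on $y_{j+1}$ to $y_{j+1}\le j+1$ adds a set of volume $G_j(0;1,\dots,j)$. Hence
\[
p_j(0)=G_{j+1}(0;1,\dots,j+1)-G_j(0;1,\dots,j).
\]
We have Abel's identity $G_j(t;1,\dots,j)=(1-t)(j+1-t)^{j-1}/j!$. Indeed, both sides vanish at $t=1$, and by induction both have derivative $-G_{j-1}(t-1;1,\dots,j-1)$. Thus $p_j(0)=\kappa_j$.

For the gamma prior, $\eta(t,l)=1/(\alpha+l)$. So $\bar\eta=1/n$ and $\theta\le(j+1)/n$. By \eqref{eq:gdistance}, for large $k$ we have $a=(\beta-S)(2^{-1/n}-1)>S$, and hence $\bar\lambda=2^{1/n}n/(\beta-S)$. This gives \eqref{eq:gapgamma}.
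\end{proof}

\begin{rem}
The first constants are $\kappa_1=1/2$, $\kappa_2=7/6$ and $\kappa_3=61/24$. For $S=-1$, $\alpha=\beta=2$, $k=5$ and $j=1$, the leading term in \eqref{eq:gapgamma} is $0.0033$. Table~1 of \citet{ABT} reports the numerical value $0.003$. The cubic decay for $j=1$ explains why the OSLA thresholds in that table are almost optimal once $\alpha+k$ is large.
\end{rem}

\end{document}
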